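# Constant Factor Approximations for Directed Traveling Salesperson Tours and Paths in Polylogarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider complete directed graphs whose arc weights are nonnegative and obey the triangle inequality. The asymmetric traveling salesperson problem (ATSP) asks for a lightest Hamiltonian cycle. Its path version (ATSPP) asks for a lightest Hamiltonian path between two given vertices.

We give randomized algorithms that, with high probability, approximate both problems within a factor of 5.85, in polylogarithmic time on polynomially many processors. To our knowledge, the best ratio previously available for ATSP in this model was logarithmic. The best published sequential ratio for either problem is about 12.26, due to Hajiaghayi and Yun [2026]. We also solve the directed Held–Karp relaxation within a factor $1+\epsilon$ in randomized parallel time polynomial in $\log n$ and $1/\epsilon$. The guarantee for tours is relative to this relaxation. The guarantee for paths is relative to the optimum, and uses a parallel implementation of a reduction of Li [2026].

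## 1 Introduction

An instance of the asymmetric traveling salesperson problem (ATSP) consists of a set $V$ of $n\ge3$ vertices and nonnegative weights $w(u,v)$ that satisfy the triangle inequality. The task is to find a Hamiltonian cycle of minimum weight. It suffices to find a connected spanning Eulerian multigraph, since an Euler tour can be shortcut at no extra cost. We assume that the weights are rationals with polynomially many bits.

This paper is about approximating ATSP in parallel. An *RNC algorithm* is a randomized algorithm that runs in polylogarithmic time on polynomially many processors and meets its guarantee with high probability. We make no attempt to keep the number of processors small.

Our lower bound is the Held–Karp relaxation
$$HK=\min\{w(x): x\ge 0\text{ is a circulation},\ x(\delta^-(U))\ge1\text{ for all }\emptyset\ne U\subsetneq V\}.$$
Here $\delta^-(U)$ and $\delta^+(U)$ are the arcs entering and leaving $U$, and $\delta(U)$ is their union. For metric weights, some optimal solution has indegree 1 at every vertex (see [21]). Also, $HK$ is at least the largest arc weight, because a feasible $x$ supports a unit flow between any two vertices.

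For symmetric weights, a constant ratio in parallel is easy: double a minimum spanning tree. Koh, Weinstein and Yingchareonthawornchai [12] also approximate the symmetric Held–Karp bound in polylogarithmic parallel time.

For asymmetric weights, Frieze, Galbiati and Maffioli [5] obtained the ratio $\log_2 n$, which also holds against $HK$ [23]. Their algorithm computes $\log_2 n$ cycle covers, so after rounding the weights it runs in RNC. Feige and Singh [4] reduced the sequential ratio to $\frac23\log_2 n$, and Asadpour et al. [2] to $O(\log n/\log\log n)$. Svensson, Tarnawski and Végh [19] found the first constant ratio. It was lowered to $22+\epsilon$ and $17+\epsilon$ by Traub and Vygen [20,21], below 14.7 by Vygen [22], and to about 12.26 by Hajiaghayi and Yun [7]. Strong thin trees [17] give another route to a constant. The algorithms in [7,19–22] solve the relaxation exactly and then run a sequential augmentation process. We know of no earlier RNC algorithm with a constant ratio. Our main result gives one, with a ratio smaller than all of these.

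**Theorem 1.** *There is an RNC algorithm that, given a complete directed graph with nonnegative weights satisfying the triangle inequality, returns a Hamiltonian cycle of weight at most $5.844\cdot HK$.*

In the path version, ATSPP, we seek a lightest Hamiltonian path from a given vertex $s$ to a given vertex $t$. Feige and Singh [4] turned an $\alpha$-approximation for ATSP into a $(2+\epsilon)\alpha$-approximation for ATSPP. Li [13] recently improved this to $\alpha+\epsilon$. We observe that both reductions can be carried out in parallel.

**Theorem 2.** *For constants $\alpha>1$ and $\epsilon>0$, an RNC $\alpha$-approximation algorithm for ATSP yields an RNC $(\alpha+\epsilon)$-approximation algorithm for ATSPP.*

**Corollary 1.** *There is an RNC algorithm that, given a complete directed graph with nonnegative weights satisfying the triangle inequality and two vertices $s,t$, returns a Hamiltonian path from $s$ to $t$ of weight at most $5.85$ times the optimum.*

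Theorem 1 requires a parallel algorithm for the relaxation itself. Parallel solvers for packing and covering programs do not apply directly, because flow conservation must hold exactly.

**Theorem 3.** *Given an ATSP instance and $0<\epsilon<1$, a randomized algorithm finds, with high probability, a feasible solution of the Held–Karp relaxation of weight at most $(1+\epsilon)HK$. It uses time polynomial in $\log n$ and $1/\epsilon$, and a number of processors polynomial in $n$ and $1/\epsilon$.*

We use the following known tools.

- **(P1)** Rational arithmetic, sorting, shortest paths, strongly connected components, topological orders, list ranking and Euler tours can be computed deterministically in polylogarithmic parallel time [10]. So can minimum weight arborescences [14].
- **(P2)** A minimum cost integral circulation can be found in RNC when the costs and the finite arc bounds are polynomially bounded integers. This is the standard reduction to minimum weight perfect matching [11,16].
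- **(P3)** For every integer $j\geq 1$, a connected undirected weighted graph has at most $n^{2j}$ cuts of value at most $j$ times the minimum. For $j=2$ they can be listed in RNC [9].
- **(P4)** A depth-first search tree of a directed graph can be found in RNC [1].

By repetition, all calls to these subroutines succeed with high probability, and we assume that they do.

Section 2 proves Theorem 2, Section 3 proves Theorem 3, and Section 4 proves Theorem 1.

## 2 From ATSPP to ATSP in Parallel

In this section $OPT$ is the weight of a lightest Hamiltonian path from $s$ to $t$. The approximation guarantees come from the following two results. We add only the parallel implementation.

**Lemma 1** ([4, Lemma 1]). *Let $P_1,\dots,P_j$ be internally disjoint $(s,t)$-paths that cover $V$. Some Hamiltonian $(s,t)$-path preserves the vertex order of each $P_i$ and weighs at most $\sum_i w(P_i)+j\cdot OPT$.*

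Li's dynamic program takes a Hamiltonian $(s,t)$-path $Q$ and a constant $B$. A *state* consists of a set $U$ that is a union of at most $B$ intervals of $Q$, together with at most $B$ ordered pairs of vertices of $U$. A solution of the state has one walk in $U$ for each pair, and these walks cover $U$. The program keeps the lightest of the following solutions:

- The *local solution*, made of an $\alpha$-approximate tour of $U$ and one arc for each pair.
- A *join*, made of the solutions kept for two states whose sets partition $U$, and a bounded number of arcs between the two sets.

**Lemma 2** ([13]; see Section 1.3 and Algorithm 1 there). *For constants $\alpha>1$, $\beta\geq 1$ and $\epsilon>0$ there is a constant $B$ with the following property. If $w(Q)\le\beta\cdot OPT$, then the solution kept for $V$ with the single pair $(s,t)$ weighs at most $(\alpha+\epsilon)OPT$.*

*Proof of Theorem 2.* If $OPT=0$, the relation $w(u,v)=0$ is a total preorder, and sorting finds an optimal path. So assume $OPT>0$.

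We obtain $Q$ as in [4]. In parallel, try all positive values $g=2^iw(e)$, where $e$ is an arc and $0\le i\le\lceil\log_2n\rceil$. One of them satisfies $OPT\le g\le2\,OPT$. Add an arc $(t,s)$ of weight $g$ and run the ATSP algorithm on the shortest path metric. For the right $g$ this gives a closed spanning walk of weight at most $2\alpha g$, which uses the new arc $j\le2\alpha$ times. Discard guesses for which $j$ is larger.

If $j=0$, append the arc $(s,t)$ and shortcut. Otherwise delete the copies of the new arc and shortcut to obtain paths as in Lemma 1. The lightest order-preserving merge is a shortest path in an acyclic graph of polynomial size, whose nodes record a prefix of each path and the last vertex visited. Taking the best guess gives $w(Q)\le6\alpha\cdot OPT$.

The dynamic program has polynomially many states and joins. All local solutions are computed simultaneously. In round $i$ we evaluate the states with $2^{i-1}<|U|\le2^i$. In every join for such a state, at least one of the two smaller states has size at most $2^{i-1}$, so its value is known. The recurrence for round $i$ is therefore a shortest path problem in an acyclic graph. After $O(\log n)$ rounds all values are known.

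Finally, choose an optimal operation for each state. Collect the arcs of the operations reachable from the final state, take an Euler trail from $s$ to $t$, and shortcut it. □

## 3 Solving the Relaxation in Parallel

We first round the weights. Let $M$ be the largest weight, which we may assume is positive. Put $C=\lceil n/\epsilon\rceil+1$ and $c(u,v)=\lfloor(C-1)w(u,v)/M\rfloor+1$ for $u\neq v$. These weights satisfy the triangle inequality and lie in $\{1,\dots,C\}$. Up to scaling, they dominate $w$ and increase $HK$ by a factor of at most $1+\epsilon$. From now on $HK$ refers to $c$.

For a *potential* $p:V\to\mathbb Q$, let $c_p(u,v)=c(u,v)+p(u)-p(v)$. Every circulation has the same weight under $c$ and $c_p$. Fix a vertex $v_0$, and let $A(p)$ be the minimum $c_p$-weight of an arborescence rooted at $v_0$. If $c_p\ge0$, then $A(p)\le HK\le nC$, since every feasible solution dominates a convex combination of arborescences [3].

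Theorem 3 follows from the next lemma. Section 4 will also need the potential it provides.

**Lemma 3.** *Let $c$ be a metric with values in $\{1,\dots,C\}$, and let $1/\epsilon\ge10$ be an integer. With high probability we can find a feasible solution $x$ and a potential $p$ such that $c_p\ge0$ and $c(x)\le(1+O(\epsilon))A(p)$. The time is polynomial in $\log(nC)$ and $1/\epsilon$, and the number of processors is polynomial in $nC/\epsilon$.*

### 3.1 Overview

We put exponential weights on the cuts and increase a vector $z$ by small multiplicative steps, as in the parallel algorithms of Luby and Nisan [15] and Young [24]. The difficulty is that each increment must be a circulation. If we limited the increment on every arc, a single arc could block a long cycle.

We therefore keep a circulation $x\ge z$ and limit only the part of the increment that is credited to $z$. Credited flow earns a reward. Additional flow is allowed, but earns nothing. Each round computes a most profitable circulation. Its dual potential satisfies the dual constraint of every arc that did not reach its limit. An arc can reach its limit only polylogarithmically often, so averaging the potentials over enough rounds gives a nearly feasible dual solution.

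### 3.2 The Algorithm

Set
$$m_0=\lceil\ln(2n^7C/\epsilon)\rceil,\qquad L=m_0\lceil\log_2n\rceil/\epsilon,\qquad \kappa=2L/\epsilon,\qquad N=n^2C\kappa,$$
$$q=1-1/N,\qquad Z=4nCLN,\qquad J=\lceil4\kappa\ln Z/\epsilon\rceil .$$
In this section a *cut* is a nonempty set $U\subseteq V\setminus\{v_0\}$. Its value is $z(\delta(U))$, and $m$ denotes the current minimum value. A cut is *listed* if its value is at most $2m$. For a multiplier $\Lambda$, define
$$\pi_U=\Lambda q^{z(\delta(U))},\qquad \Pi=\sum_U\pi_U,\qquad r_e=\sum_{U\text{ listed}:\,e\in\delta(U)}\pi_U .$$

> 1. Find a Hamiltonian cycle of weight at most $\log_2n\cdot HK$ by [5]. Let $x=z$ consist of $m_0N$ copies of this cycle and $\kappa$ copies of every arc. Set $\Lambda=1$.
> 2. Run phases of $J$ rounds, multiplying $\Lambda$ by $1+\epsilon$ after each phase. In each round:
>    - (a) Choose for each arc $e$ a multiple $\tilde r_e$ of $\epsilon$ with $r_e+\epsilon\le\tilde r_e\le r_e+2\epsilon$.
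>    - (b) Give $e$ a *limited* copy of cost $c(e)-\tilde r_e$ and capacity $\lfloor z_e/\kappa\rfloor$, and an unlimited copy of cost $c(e)$. Find a minimum cost integral circulation.
>    - (c) Let $\Delta_e$ be its flow on the limited copy and $g_e$ its flow on both copies. Add $\Delta$ to $z$ and $g$ to $x$.
>    - (d) If $m\ge LN$, stop and return $2x/m$.

**Fig. 1.** Algorithm SolveLP

The vector $x$ is always a circulation and dominates $z$, so the returned vector is feasible.

### 3.3 Proof of Lemma 3

We always have $m\ge m_0N$, so $q^m\le\epsilon/(2n^7C)$. By (P3), the unlisted cuts have total weight at most
$$\Lambda\sum_{j\ge2}n^{2j+2}q^{jm}\le2\Lambda n^6q^{2m}\le\frac{\epsilon}{nC}\,\Pi. \tag{1}$$
Likewise $\Pi\le\Lambda(n^4+1)q^m\le\Lambda$. Within a phase, each $\pi_U$ can only decrease. Let $\Pi^*$ be the largest value of $\Pi$ so far.

**Claim 1.** *At all times, $c(x)\le2\epsilon LN\cdot HK+(1+6\epsilon)\Pi^*m$.*

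*Proof.* The first term bounds the initial weight. Let $f=\log_q(\Pi/\Lambda)$. This depends only on $z$, and $0\le f\le m$.

Consider one round. The zero circulation is available, so $c(g)\le\tilde r\cdot\Delta$. Since $\Delta\le g$ and $c\ge1$, we get $(1-2\epsilon)c(g)\le r\cdot\Delta$.

A listed cut has $\Delta(\delta(U))\le2LN/\kappa=\epsilon N$. Its weight therefore drops by at least $(1-\epsilon)\pi_U\Delta(\delta(U))/N$. Hence $\Pi$ drops by at least $(1-\epsilon)\,r\cdot\Delta/N$. As $\ln(1/q)\le1/(N-1)$, the value $f$ grows by at least $(1-\epsilon)^2\,r\cdot\Delta/\Pi$.

Thus $c(g)$ is at most $(1+6\epsilon)\Pi^*$ times the growth of $f$. Sum over the rounds. □

**Claim 2.** *Suppose that $\Pi^*\le nC$ at the end of a complete phase. Then we can compute $p$ with $c_p\ge0$ and $A(p)\ge2(1-\epsilon)^2\Pi$, where $\Pi$ is taken before $\Lambda$ is increased.*

*Proof.* We always have $m\le2LN$, so Claim 1 gives $z_e\le c(x)\le Z$. Whenever the limited copy of $e$ is saturated, $z_e$ grows by a factor of at least $1+1/(2\kappa)$. This happens in at most $4\kappa\ln Z\le\epsilon J$ rounds.

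In each round, shortest paths in the residual graph give an optimal dual potential $p'$. The unlimited copies ensure $c_{p'}\ge0$. If the limited copy of $e$ is not saturated, then $c_{p'}(e)\ge\tilde r_e$. By (1), $\tilde r_e$ is at least the current weight of all cuts crossed by $e$, listed or not. It is therefore at least the value of $r_e$ at the end of the phase.

Let $\bar p$ be the average of the $J$ potentials. With the final weights and list, we obtain $c_{\bar p}(e)\ge(1-\epsilon)r_e$ for every arc. Define
$$p(v)=\bar p(v)-(1-\epsilon)\sum_{U\text{ listed}:\,v\in U}\pi_U .$$
Then
$$c_p(e)\ge2(1-\epsilon)\sum_{U\text{ listed}:\,e\in\delta^-(U)}\pi_U .$$
An arborescence rooted at $v_0$ enters every cut. By (1), the listed cuts have total weight at least $(1-\epsilon)\Pi$. □

In the first phase, $\Pi\le1\le A(0)/2$. If Claim 2 applies to a phase and gives $p$, then throughout the next phase
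$$\Pi\le\frac{1+\epsilon}{2(1-\epsilon)^2}A(p)\le nC .$$
By induction, Claim 2 applies to every complete phase. Among the resulting potentials and the zero potential, return one that maximizes $A(p)$. Then $2\Pi^*\le(1+O(\epsilon))A(p)$.

By Claim 1, the returned vector $\hat x=2x/m$ satisfies
$$c(\hat x)\le4\epsilon HK+(1+O(\epsilon))A(p).$$
Since $HK\le c(\hat x)$, the required bound follows.

Before termination we have $\Lambda e^{-2L}\le\Lambda q^m\le\Pi\le nC$. So there are $O(L/\epsilon)$ phases and $O(JL/\epsilon)$ rounds. Each round uses (P1), (P2) and (P3). All finite capacities, and all costs after division by $\epsilon$, are integers polynomially bounded in $nC/\epsilon$. □

## 4 A Parallel Approximation Algorithm for ATSP

Fix a small constant $\eta=1/h$, where $h\ge20$ is an integer. Round the weights as in Section 3, with accuracy $\eta$.

### 4.1 Overview

We partition the vertices into paths, and then connect all the paths with one minimum cost circulation.

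As in [19,20], a laminar dual solution provides the budget. We repeatedly remove a long path from a strongly connected region and split what remains into smaller regions. The dual sets met by the path pay for it, and for a constant number of trips across the region. Paying for such trips by a long path is an idea from [19,20], refined in [7]. Occasionally we remove a separating path instead, which makes the recursion depth logarithmic.

Next we order the paths and require each to have an arc to or from an earlier part of the solution. These requirements guarantee connectivity. As in Svensson's subtour covers [18], they are lower bounds in a flow network, so a fractional solution can be rounded without loss.

We construct the fractional solution from slightly more than two copies of the LP solution. We distinguish the flow going into a dual set from the flow coming out of it. This distinction, and the doubling it requires, go back to the witness flows of [19].

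The parallel solver gives only approximate complementary slackness. We deal with this first, by sampling a sparse multigraph whose arcs have negligible total slack.

### 4.2 Preparing the Instance

Let $K=\Theta(h^2\log n)$ be a sufficiently large multiple of $h$, and put $\xi=\eta^2/(8K)$. By Lemma 3 we find in RNC a feasible $x$ and a potential $p$ with $c(x)\le(1+\xi)A(p)$. Write $d=c_p$. The weights $d$ are nonnegative and satisfy the triangle inequality.

The existence statements in the next lemma come from Edmonds' branching algorithm [3]. The paths are a version of the nice paths of [20].

**Lemma 4.** *In polylogarithmic parallel time we can find a laminar family $\mathcal F$ of nonempty proper subsets of $V$, and weights $y_S>0$, with the following properties.*

1. *Every arc $e$ satisfies $d(e)\ge\sum_{S:\,e\in\delta^-(S)}y_S$. Call $e$ tight if equality holds.*
2. *The sum $Y=\sum_Sy_S$ satisfies $A(p)\le Y\le HK$.*
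3. *For $S\in\mathcal F\cup\{V\}$ and $u,v\in S$, we can find a nice path from $u$ to $v$. This is a path of tight arcs inside $S$ that enters no member of $\mathcal F$ twice and enters no member containing $u$.*

*Proof.* We first show existence. Start with $y=0$. While the graph of tight arcs is not strongly connected, take a source component $S$ and increase $y_S$ until another arc becomes tight. Tight arcs stay tight, and components only merge. So the resulting family is laminar, and each member, as well as $V$, is strongly connected by tight arcs.

Add $V$ and the singletons to obtain a tree of sets. Given a set $S$ of this tree and a nonempty set of roots in $S$, construct a branching as follows. Contract the children of $S$, and take a tight branching from the children that contain roots. In every other child, declare the head of its entering arc to be a root. Then recurse. Among the sets of the tree inside $S$, the result enters those without an original root exactly once, and enters no others.

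For a single root $u$, the paths in this branching are nice. For $S=V$, the construction and property 1 show that the minimum weight of a spanning branching with root set $R$ is
$$A_R=\sum_{S\in\mathcal F:\,S\cap R=\emptyset}y_S .$$
In particular $A(p)\le Y$. The bound $Y\le HK$ is weak duality.

We now compute these objects in parallel. By (P1) we obtain all the numbers
$$\ell(u,v)=A_{\{u\}}-A_{\{u,v\}}=\sum_{S:\,v\in S,\,u\notin S}y_S .$$
Let $0=t_1<\dots<t_j$ be the values of $\ell(\cdot,v)$. The members of $\mathcal F$ containing $v$ are exactly the sets $\{u:\ell(u,v)\le t_i\}$ for $i<j$, with weights $t_{i+1}-t_i$.

For the nice paths, carry out one level of the branching construction for every pair $(S,u)$ simultaneously. Each pair points to the pairs formed by the children of $S$ and their roots. Reachability in this graph of pairs assembles all the branchings. □

Let $\mathcal L$ consist of $V$, all singletons, and the sets $S\in\mathcal F$ with $x(\delta^-(S))\le1+\eta$. Sets outside $\mathcal F$ have $y_S=0$. Define the *slack* of an arc by
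$$\sigma(e)=d(e)-\sum_{S\in\mathcal L:\,e\in\delta^-(S)}y_S\ \ge0 .$$
The sampling and balancing in the next lemma follow Goemans et al. [6].

**Lemma 5.** *In polylogarithmic parallel time, with probability at least $1/2$, we obtain an Eulerian multigraph $G$ on $V$ such that, for $k=(1-\eta)^2hK$:*

1. *At least $k$ arcs enter every nonempty proper subset of $V$.*
2. *At most $(1+6\eta)k$ arcs enter every non-singleton member of $\mathcal L$.*
3. *$d(G)\le(1+O(\eta))kY$.*
4. *The arcs of $G$, counted without multiplicity, have total slack at most $\eta Y$.*

*Proof.* We have $\sum_Sy_Sx(\delta^-(S))\le d(x)\le(1+\xi)Y$. Hence the sets of $\mathcal F\setminus\mathcal L$ have total weight at most $\xi Y/\eta$. It follows that $\sigma(x)\le2\xi Y/\eta$.

Round each $Kx_e$ independently to an adjacent integer $X_e$, preserving the expectation. The expectation of $\sigma(X)$ is at most $\eta Y/4$, so $\sigma(X)\le\eta Y$ with probability at least $3/4$.

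Since $x$ is a circulation, (P3) shows that at most $2n^{2j}$ sets have $x(\delta^-(U))\le j$. We apply the Chernoff bound and a union bound. With failure probability at most $\sum_{j\ge1}4n^{2j+2}e^{-\eta^2Kj/3}\le1/4$, every $U$ satisfies
$$(1-\eta)Kx(\delta^-(U))\le X(\delta^-(U))\le(1+\eta)Kx(\delta^-(U)).$$
Then $(h-1)X(\delta^-(U))\le(h+1)X(\delta^+(U))$ for all $U$. By Hoffman's circulation theorem there is an integral circulation $G$ with $(h-1)X\le G\le(h+1)X$, and (P2) finds one.

Properties 1 and 4 are immediate. Property 2 follows from $(1+\eta)^3\le(1+6\eta)(1-\eta)^2$. Property 3 follows from
$$d(G)\le(1+\eta)^2hK\sum_{S\in\mathcal L}y_Sx(\delta^-(S))+(h+1)\sigma(X).\qquad\square$$

### 4.3 Choosing the Paths

A member of $\mathcal L$ is *touched* once it meets a chosen path. A *region* is a union of maximal untouched members of $\mathcal L$, called its *nodes*. Every region will be strongly connected in $G$ after its nodes are contracted. The first region is $V$, with the single node $V$.

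A *route* in a region $W$ is obtained from a simple path in the contracted graph by traversing each node along a nice path. For every $u,v\in W$, fix one route from $u$ to $v$. Let $D_W$ be the largest weight of these routes. By the triangle inequality,
$$d(u,v)\le D_W\qquad\text{for all }u,v\in W. \tag{2}$$

We also define a *separating route*. If $|W|=1$, it is the single vertex of $W$. Otherwise let $2^j<|W|\le2^{j+1}$, and distinguish two cases.

- Some node has more than $2^j$ vertices. The members of $\mathcal L$ inside $W$ with more than $2^j$ vertices form a chain. The route is a single vertex of the smallest one.
- No node has more than $2^j$ vertices. Compute a depth-first search tree of the contracted graph. The route follows the tree path from the root to the deepest node whose subtree contains more than $|W|/2$ vertices. This is the path separator of Kao [8].

To *process* $W$, choose a route $P_W$. With probability $\eta$ it is the separating route, and otherwise it is a fixed route of weight $D_W$. The union of the nodes that $P_W$ meets is the *core* of $W$.

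Now group the maximal untouched sets inside $W$ by their parent in $\mathcal L$. In each group, contract these sets and take the strongly connected components. These are the new regions, and the common parent is their *home*.

All current regions are processed in parallel, until none remain. The paths $P_W$ partition $V$.

**Lemma 6.** *We always have $\sum_Wd(P_W)\le(1+\eta)Y$. With probability at least $\eta/4$, the process ends after $O(\log(n/\eta)/\eta)$ rounds and satisfies $\sum_WD_W\le(1+O(\eta))Y$.*

*Proof.* Charge an arc of $P_W$ between two nodes to its slack and to the members of $\mathcal L$ that it enters. Charge an arc of a nice path to the members of $\mathcal F$ that it enters. Every charged set is contained in a node of $W$, and $P_W$ charges it only once. Afterwards no untouched member of $\mathcal L$ contains that set, so it is never charged again. The paths are disjoint, so Lemma 5 bounds the charged slack by $\eta Y$. This proves the first statement.

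Given the history before $W$ is processed, the expectation of $d(P_W)$ is at least $(1-\eta)D_W$. So the expectation of $\sum_WD_W$ is at most $(1+\eta)Y/(1-\eta)$. By Markov's inequality, the sum is at most $1+\eta$ times this bound with probability at least $\eta/2$.

It remains to bound the number of rounds. After a separating route of the first kind, all nodes inside $W$ have at most $2^j$ vertices.

After a separating route of the second kind, all new regions have at most $2^j$ vertices. This is clear for regions inside a touched node. Any other new region lies in the search subtree of its first discovered node. That node is off the route, so its subtree has at most $|W|/2$ vertices.

Thus, among the regions containing a given vertex, at most $2\lceil\log_2n\rceil+1$ use a separating route. Each does so independently with probability $\eta$. A Chernoff bound and a union bound over the vertices give the claimed number of rounds, with failure probability at most $\eta/4$. □

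### 4.4 Connecting the Paths

Fix a non-singleton set $S\in\mathcal L$. Form $G_S$ from $G$ as follows. Contract each child of $S$. Merge the children touched in the same step as $S$ into one node $\rho$. Contract $V\setminus S$ into a node $\omega$, which is absent if $S=V$. Delete loops. The arcs remember their original endpoints.

The regions with home $S$ form a forest under inclusion. Their cores partition the nodes of $G_S$ other than $\rho$ and $\omega$. Below, ancestors and siblings refer to this forest, and its roots count as siblings.

Siblings are the strongly connected components of a graph. Let $\prec$ be a preorder of the forest that lists siblings in topological order, and let $\prec'$ be the preorder that lists them in the reverse order. If an arc goes from a region $W$ to a disjoint region $W'$, then $W\prec W'$ and $W'\prec'W$.

Let $T_W$ consist of $\rho$ and the nodes in the cores of the proper ancestors of $W$.

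**Claim 3.** *Suppose a walk in $G_S$ avoids $T_W$ and $\omega$, and ends in $W$. Once the walk is in $W$, it stays there. Every region containing one of its nodes outside $W$ precedes $W$ in $\prec$.*

*Proof.* The nodes outside $T_W\cup\{\omega\}$ are partitioned by $W$, its siblings, and the siblings of its ancestors. The walk visits these regions in increasing order, which proves the first statement. A node of the walk outside $W$ lies in one of these regions $W'\prec W$. Any region containing that node is either contained in $W'$ or is a proper ancestor of $W$. □

By Lemma 5, if $S\ne V$ there are $k$ arc-disjoint paths from $\omega$ to $\rho$ in $G_S$. Find them by (P2), and pair the remaining entering and leaving arcs at every node other than $\rho$ and $\omega$. This partitions the arcs of $G_S$ into *trails*. Each trail either is closed and avoids $\rho$ and $\omega$, or meets $\{\rho,\omega\}$ exactly at its two ends. At most $6\eta k$ trails go from $\omega$ to $\omega$. For $S=V$ we only pair the arcs.

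A *passage* through $W$ is the part of a trail from an arc entering $W$ to the next arc leaving $W$. It is *supplied* if the trail meets $T_W$ before the passage, and *drained* if the trail meets $T_W$ after it. Closed trails are read cyclically. By Claim 3, a closed trail that enters $W$ meets $T_W$. So a passage that is not supplied lies on a trail starting at $\omega$, and one that is not drained lies on a trail ending at $\omega$.

Let $a(W)$ and $b(W)$ be the numbers of supplied and drained passages through $W$. Put $k'=(1-6\eta)k$.

**Claim 4.** *Every region $W\ne V$ satisfies $a(W)+b(W)\ge k'$.*

*Proof.* There are at least $k$ passages. One that is neither supplied nor drained lies on a trail from $\omega$ to $\omega$ that avoids $T_W$. By Claim 3, such a trail contains only one passage through $W$. □

**Lemma 7.** *For every integer $\theta$ with $1\le\theta\le k'/2$, we can find in RNC a Hamiltonian cycle of weight at most*
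$$\frac{d(G)}{\theta}+\sum_W\bigl(d(P_W)+2D_W\bigr)+\sum_{W\ne V:\ a(W)<\theta}\frac{2a(W)}{\theta}D_W. \tag{3}$$
*The same holds with $b$ in place of $a$.*

*Proof.* Let $s_W$ and $t_W$ be the first and last vertices of $P_W$. Call a region $W\neq V$ an *in-region* if $W$ and all its ancestors have $a(\cdot)\ge\theta$. Otherwise call it an *out-region*.

For each home $S$, list its in-regions in the order $\prec$, followed by its out-regions in the order $\prec'$. A vertex is *earlier than $W$* if it lies in $\rho$ or in the core of a region before $W$ in this list. A *link* for an in-region $W$ is an arc from an earlier vertex to $s_W$. A link for an out-region $W$ is an arc from $t_W$ to an earlier vertex.

We compute a lightest circulation in the complete graph that contains every path $P_W$ and a separate link for every region $W\ne V$. This is a network flow problem. For an in-region, lead its possible links to a new vertex, and join that vertex to $s_W$ by an arc of cost 0 and lower bound 1. Treat out-regions symmetrically. Since $c$ and $d$ agree on circulations, we can use the costs $c$ and apply (P2).

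*Connectivity.* We show by induction on $|S|$ that every $S\in\mathcal L$ lies in the same connected component as the path that first touched it. This is trivial for singletons. For a larger $S$, induction connects all of $\rho$ to that path. It also connects the core of every region $W$ with home $S$ to $P_W$. The links connect these cores to $\rho$, one by one along the list. Taking $S=V$ shows that the circulation is connected and spanning.

*Weight.* We construct an Eulerian multigraph $H$ that contains, arc-disjointly, $\theta$ copies of every $P_W$ and $\theta$ *link walks* for every $W\ne V$. A link walk is a walk with the endpoints required of a link. Shortcutting the link walks and dividing by $\theta$ gives a fractional solution of the flow problem. By integrality of flows, it suffices to bound $d(H)/\theta$ by (3).

We start with $H=G$ and add only closed walks. For $u\in W$, a *$W$-detour at $u$* goes from $u$ to $s_W$, follows $P_W$, and returns from $t_W$ to $u$. By (2), it weighs at most $d(P_W)+2D_W$. We will add exactly $\theta$ detours for each region. Those for the region $V$ are placed anywhere.

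For a home $S$, the link walks will use arcs of $G$ only between different children of $S$. So we can treat each home separately. Let $\mathcal B$ be the family of maximal out-regions with home $S$. Each $B\in\mathcal B$ has $a(B)<\theta$. Every node other than $\rho$ and $\omega$ lies either in the core of an in-region or in a member of $\mathcal B$.

*Step 1: links for in-regions.* For each in-region $W$, select the entering arcs of $\theta$ supplied passages. No selected arc has both ends in one member of $\mathcal B$.

From the tail of each selected arc, go back along its trail to the nearest node that is $\rho$ or lies in the core of an in-region. Such a node exists because the passage is supplied. This gives a subtrail that ends with the selected arc and has all its inner nodes in members of $\mathcal B$. Any two of these subtrails are arc-disjoint, or one is an initial part of the other. Call the maximal ones *feeders*.

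We turn each feeder into a walk on $V$. Suppose it contains a passage through $B\in\mathcal B$ that enters at the vertex $u$ and leaves from the vertex $v$. Add the arcs $(u,v)$ and $(v,u)$ to $H$, and let the walk use $(u,v)$. The arcs of $G$ inside $B$ remain in $H$ and are not used by the walk.

Next, at the head of each selected arc, insert a $W$-detour for every $W$ that selected it, larger regions first. Add these detours to $H$.

Consider one such $W$-detour. Its link walk ends at $s_W$. It starts at $t_{W'}$ if the previous detour on the feeder belongs to $W'$, and at the start of the feeder if there is no previous detour. We check that this starting vertex is earlier than $W$.

- If both detours are at the same arc, then $W'$ is an ancestor of $W$.
- If the previous detour is at an earlier arc, then $W'\prec W$ by Claim 3, since the inner nodes of a feeder avoid $T_W$ and $\omega$.
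- The start of the feeder lies in $T_W$ or, by Claim 3, in the core of an in-region preceding $W$.

These link walks are arc-disjoint from each other and from the copies of the paths.

*Step 2: counting the added pairs.* We show that every passage through $B\in\mathcal B$ contained in a feeder is supplied. Let the last arc of the feeder be selected by $W$. Let $o$ be the last node of $T_W$ on the trail before that arc. The passage comes after $o$, so we are done if $o=\rho$.

Otherwise $o$ lies in the core of a proper ancestor $W'$ of $W$. By Claim 3 applied to $W'$, the trail stays in $W'$ from $o$ to the end of the feeder. Hence $B$ meets $W'$. As $W'$ is an in-region, it is a proper ancestor of $B$, and so $o\in T_B$.

It follows that the pairs of arcs added inside $B$ weigh at most $2a(B)D_B$ in total.

*Step 3: links for out-regions.* Call an arc of $G_S$ *unavailable* if it ends at $\omega$ or is used by a walk of Step 1. No arc inside a member $B$ of $\mathcal B$ is unavailable. An unavailable arc leaving $B$ either ends a supplied passage through $B$, or is the last arc of a trail from $\omega$ to $\omega$. So there are at most $a(B)+6\eta k$ such arcs.

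Every out-region $W\subseteq B$ therefore has at least $k'-a(B)\ge\theta$ available leaving arcs. Select $\theta$ of them. Before each selected arc, insert at its tail a $W$-detour for every $W$ that selected it, smaller regions first. Add these detours to $H$.

The link walk of such a detour starts at $t_W$. If another detour follows at the same arc, the walk ends at the first vertex of that detour's path, which lies in the core of an ancestor of $W$. Otherwise it ends at the head of the selected arc. This head lies in $\rho$, in the core of an in-region, in the core of an ancestor of $W$, or in the core of an out-region $W'$ disjoint from $W$. In the last case $W'\prec'W$. So in every case the walk ends at a vertex earlier than $W$. These walks are arc-disjoint from each other, from those of Step 1, and from the copies of the paths.

Adding the weights of $G$, the detours and the pairs gives (3). For the version with $b$, reverse all arcs, paths and trails. This preserves (2), the cut sizes and the regions, and exchanges $a$ with $b$. □

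### 4.5 Proof of Theorem 1

> 1. Round the weights, and compute $x$ and $p$ by SolveLP with enough accuracy that $c(x)\le(1+\xi)A(p)$.
> 2. Compute $\mathcal L$ and the nice paths (Lemma 4), and sample $G$ (Lemma 5).
> 3. Choose the paths $P_W$. Abandon the run if the bound on the number of rounds in Lemma 6 is exceeded.
> 4. In parallel, apply both versions of Lemma 7 for every integer $1\le\theta\le k'/2$. Return the lightest cycle found.

**Fig. 2.** Algorithm ParallelTour

Each step takes polylogarithmic time on polynomially many processors. With probability at least $\eta/8$, the conclusions of Lemmas 5 and 6 both hold. Assume that they do. We bound the lightest cycle by averaging over the choices in Step 4 of the algorithm.

Let $\gamma=1/(1+\ln1.4)$. Draw $\tau\in[1,1.4]$ from the distribution with an atom of mass $\gamma$ at 1 and density $\gamma/\tau$ on $(1,1.4]$. Then $\mathbb E[\tau]=1.4\gamma$, and for every $u>0$,
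$$\mathbb E\Bigl[\frac\tau u\cdot\mathbf 1_{\tau<u}\Bigr]\le\gamma. \tag{4}$$
Indeed, the left side is 0 for $u\le1$, and is $\gamma\min\{u,1.4\}/u$ for $u>1$.

Set $\theta=\lfloor k'/(2\tau)\rfloor$. Since $K$ is large, $\theta\ge(1-\eta)k'/(2\tau)$. Independently, choose one of the two versions of Lemma 7 uniformly at random. We bound the three terms of (3).

By Lemma 5, the first term has expectation at most $(1+O(\eta))\,2.8\gamma Y$.

By Lemma 6, the second term is at most $(1+O(\eta))\,3Y$.

For the third term, consider a region $W\ne V$. By Claim 4, at most one of $a(W)$ and $b(W)$ is below $k'/2$. So $W$ can contribute in at most one of the two versions, say the version with $a$. If $a(W)=0$, it contributes nothing. Otherwise, (4) with $u=k'/(2a(W))$ bounds its expected contribution by
$$\frac12\cdot2D_W\cdot\mathbb E\Bigl[\frac{a(W)}\theta\cdot\mathbf 1_{a(W)<\theta}\Bigr]\le\frac{\gamma D_W}{1-\eta}.$$
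By Lemma 6, the third term has expectation at most $(1+O(\eta))\gamma Y$.

Since $Y\le HK$, the returned cycle weighs at most $(1+O(\eta))(3+3.8\gamma)HK$, where
$$3+3.8\gamma=3+\frac{3.8}{1+\ln1.4}<5.8434 .$$
Returning to the original weights costs another factor of $1+\eta$. For a sufficiently small constant $\eta$, the ratio is below $5.844$.

Finally, perform $O(\log n/\eta)$ independent runs in parallel and keep the lightest Hamiltonian cycle among their outputs. The bound then holds with high probability. □

Corollary 1 follows by applying Theorem 2 with $\alpha=5.844$ and $\epsilon=0.006$.
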